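\documentclass[12pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Escaping higher order saddle points\\ by averaging over four steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order methods can stall at saddle points with a singular Hessian. Anandkumar and Ge proved that there is an efficient algorithm, using third derivatives, that converges to third order local minima. We give a short and elementary proof of their theorem. For any three Hessian eigenvectors, we average the Taylor model over four explicit steps. This yields one scalar inequality, which implies both the finite time guarantee and the statement about limit points. The proof needs no subspace search, anti-concentration or matrix perturbation theory. The resulting algorithm is deterministic, and the bound on the third order optimality measure after $t$ iterations improves from $O(t^{-2/9})$ to $O(t^{-1/4})$.
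\end{abstract}

\section{Introduction}

A point with zero gradient and positive semidefinite Hessian can still be a saddle, as the origin is for $x^3+y^2$. To leave such a point one can follow a direction in which the third derivative is large and the curvature is small. \citet{AG} turned this idea into an efficient algorithm that converges to third order local minima.

There are three obstacles to doing so. Maximizing a cubic form on the sphere is hard. The gain from the cubic term can be lost to the linear and quadratic terms. Finally, the Hessian can be nonsingular at every iterate and singular in the limit. The original proof meets these obstacles with separate tools: Gaussian sampling and the Carbery--Wright inequality for the first, a ``competitive subspace'' and a test on the gradient norm for the second, and perturbation of eigenspaces for the third. A further theorem converts the resulting derivative conditions into local minimality.

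In this paper one computation handles all three obstacles. Write the third derivative $T$ in an eigenbasis of the Hessian, whose eigenvalues are $\lambda_i$. For each entry $T_{ijk}$ we try four steps. If the chosen step lowers the function by $\delta$, then
\[
T_{ijk}^2\le 4L\max\{\lambda_i+\lambda_j+\lambda_k,\,0\}+\sqrt{8L^3\delta}
\qquad\text{for all } i,j,k,
\]
where $L$ is the Lipschitz constant of the third derivative. Summing this inequality gives the convergence rate. Letting $\delta\to0$ gives third order optimality.

\subsection{Summary of Results}

We reprove the main theorem of \citet{AG}. In the arXiv version, whose numbering we use, it is Theorem 1, made precise in Theorems 8 and 9.

\begin{theorem}[Informal]
A deterministic algorithm reaches an approximate third order local minimum in polynomial time (Theorem~\ref{thm:finite}), and all its limit points are third order local minima (Theorem~\ref{thm:limit}).
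\end{theorem}

The assumptions, the access to derivatives and the measures of approximate optimality are those of the original. We also keep its plan of alternating cubic regularization with a third order step, and we replace that step by a different one. Every bound is at least as strong as the original bound. In addition, each limit point $x$ satisfies
\[
f(y)\ge f(x)-\frac{(4n^3+1)L}{24}\|y-x\|^4\qquad\text{for all } y\in\R^n,
\]
whereas the original constant depends on the smallest nonzero eigenvalue of the Hessian. The NP-hardness of fourth order minima is a separate result of their paper, which we do not revisit.

The whole third order argument is in Sections~\ref{sec:condition} and~\ref{sec:alg}. Besides Taylor's formula, it uses only the standard one-step guarantee for cubic regularization, which is proved in Appendix~\ref{app} for completeness.

\subsection{Related Work}

The closest later work is that of \citet{ZHJ}, who make the algorithm of \citet{AG} adaptive. They retain the competitive subspace, the gradient test and the random sampling. They obtain the exponent $1/4$ when the cubic subproblem is replaced by one of higher degree. \citet{CGT} bound the number of derivative evaluations needed for optimality of any order, but their subproblems involve global polynomial optimization. \citet{LK} also obtain the exponent $1/4$, given a subroutine that finds an approximate third order critical point of a quartic model. These last two analyses therefore leave the computational problem to a subroutine. For cubic polynomials, \citet{AZ} find true local minima by semidefinite programming.

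Our averaging argument builds on familiar ideas. Recovering a multilinear form from random signed sums is the classical polarization formula, which \citet{HLZ} apply to polynomial optimization. Using both signs of a negative curvature step to cancel the odd Taylor terms appears in \citet{CDHS} and \citet{YXG}. For convex functions, \citet{Nes} bounds the third derivative in terms of the Hessian and $L$, in the same spirit as \eqref{eq:cs} below. What we add is to polarize the entire Taylor model in the eigenbasis of the Hessian, with a separate step length for each entry of the tensor.

\section{Preliminaries}

We first recall the optimality conditions, and then the quantities that measure how nearly they hold.

\subsection{Critical Points}

The following assumption is in force throughout. Norms without a subscript are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{assumption}\label{ass}
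The function $f:\R^n\to\R$ is three times differentiable and bounded below. There are known constants $R,L>0$ such that, for all $x,y$,
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le R\|x-y\|,\qquad
\|\nabla^3f(x)-\nabla^3f(y)\|_F\le L\|x-y\|.
\]
\end{assumption}

\begin{definition}
A critical point $x$ is a \emph{third order local minimum} if, for some constant $C$, we have $f(x+s)\ge f(x)-C\|s\|^4$ for all sufficiently small $s$. The \emph{third order necessary conditions} at $x$ are that $\nabla f(x)=0$, that $\nabla^2f(x)\succeq0$, and that $\nabla^3f(x)(s,s,s)=0$ whenever $s^\top\nabla^2f(x)s=0$.
\end{definition}

\subsection{Notation and Measures of Progress}

When the point $z$ is understood, $g,H,T$ denote the first three derivatives of $f$ at $z$, viewed as symmetric multilinear forms. An \emph{eigenbasis} at $z$ is an orthonormal basis $v_1,\dots,v_n$ with $Hv_i=\lambda_iv_i$. We always write $T_{ijk}=T(v_i,v_j,v_k)$ for the entries in such a basis. The Taylor model at $z$ is
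\[
M(s)=\inner{g,s}+\frac12H(s,s)+\frac16T(s,s,s)+\frac L{24}\|s\|^4.
\]
The remainder of the third order expansion of $f(z+s)$ is
$\frac12\int_0^1(1-\theta)^2[\nabla^3f(z+\theta s)-T](s,s,s)\,d\theta$.
Its absolute value is at most $L\|s\|^4/24$, so
\begin{equation}\label{eq:taylor}
M(s)-\frac L{12}\|s\|^4\le f(z+s)-f(z)\le M(s).
\end{equation}

\begin{definition}[\citealp{NP,AG}]
The second order measure at $z$ is
\[
\mu(z)=\max\Big\{\sqrt{\|g\|/R},\ -\frac2{3R}\lambda_{\min}(H)\Big\}.
\]
Let $F_\tau(z)$ be the Frobenius norm of $T$ restricted to the span of the eigenvectors with eigenvalue at most $\tau$, so that
\[
F_\tau(z)^2=\sum_{i,j,k:\ \lambda_i,\lambda_j,\lambda_k\le\tau}T_{ijk}^2 .
\]
For $Q>0$, the third order measure at $z$ is
\[
C_Q(z)=\max\{F_\tau(z):\ \tau\in\R,\ 12LQ^2\tau\le F_\tau(z)^2\}.
\]
\end{definition}

Since $F_\tau$ is nondecreasing in $\tau$, this is the norm of $T$ on the competitive subspace of \citet[Definition 6]{AG}. We need $C_Q$ only to state the result in their terms. It plays no part in choosing the steps.

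\section{Overview of Cubic Regularization}

The step of \citet{NP} is $\mathrm{CubicReg}(x)=x+s$, where $s$ is a global minimizer of
\[
m(s)=\inner{\nabla f(x),s}+\frac12s^\top\nabla^2f(x)s+\frac R6\|s\|^3.
\]
They show that this minimization reduces to a convex problem in one variable. Like \citet{AG}, we work in exact arithmetic and count this step and symmetric eigendecomposition as polynomial time operations.

\begin{theorem}[\citealp{NP}]\label{thm:cubic}
If $z=\mathrm{CubicReg}(x)$, then
\[
\mu(z)\le\|z-x\|\qquad\text{and}\qquad f(x)-f(z)\ge\frac R{12}\|z-x\|^3 .
\]
\end{theorem}

\section{Third Order Sufficient Condition}\label{sec:condition}

The necessary conditions refer to the kernel of the Hessian, which can jump in a limit. We aim instead for a stronger condition that consists of continuous inequalities.

\begin{lemma}\label{lem:condition}
Suppose that at a point $z$ we have $g=0$, $H\succeq0$ and, in some eigenbasis,
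\begin{equation}\label{eq:condition}
T_{ijk}^2\le4L(\lambda_i+\lambda_j+\lambda_k)\qquad\text{for all } i,j,k.
\end{equation}
Then $z$ satisfies the third order necessary conditions, and
\begin{equation}\label{eq:min}
f(z+s)\ge f(z)-\frac{(4n^3+1)L}{24}\|s\|^4\qquad\text{for all } s\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Write $s=\sum_is_iv_i$. By Cauchy--Schwarz and \eqref{eq:condition},
\begin{equation}\label{eq:cs}
T(s,s,s)^2\le n^3\sum_{i,j,k}T_{ijk}^2s_i^2s_j^2s_k^2\le12Ln^3\,H(s,s)\,\|s\|^4 .
\end{equation}
Thus $H(s,s)=0$ forces $T(s,s,s)=0$. By the AM--GM inequality, \eqref{eq:cs} also gives
$\frac16|T(s,s,s)|\le\frac12H(s,s)+\frac16Ln^3\|s\|^4$.
Substituting this into the lower bound in \eqref{eq:taylor} proves \eqref{eq:min}.
\end{proof}

\section{Algorithm for Finding Third Order Local Minima}\label{sec:alg}

We now show how to make progress from any violation of \eqref{eq:condition}. Fix a point $z$. To unit vectors $u_1,u_2,u_3$, not necessarily distinct, we associate the four steps
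\[
D(u_1,u_2,u_3)=\Big\{-\frac{T(u_1,u_2,u_3)}L\,(\sigma_1u_1+\sigma_2u_2+\sigma_3u_3)\ :\ \sigma\in\{\pm1\}^3,\ \sigma_1\sigma_2\sigma_3=1\Big\}.
\]
Averaging over these steps cancels the gradient and isolates a single entry of $T$.

\begin{lemma}\label{lem:four}
Let $c=T(u_1,u_2,u_3)$ and $\Lambda=\sum_{p=1}^3H(u_p,u_p)$. Some $s\in D(u_1,u_2,u_3)$ satisfies
\[
M(s)\le-\frac{c^2(c^2-4L\Lambda)}{8L^3}.
\]
\end{lemma}

\begin{proof}
Let $\E$ denote the average over the four sign vectors, and put $d=\sum_p\sigma_pu_p$. Each $\sigma_p$ has mean zero, and the product of two of the signs equals the remaining one. Hence $\E\,\sigma_p\sigma_q=0$ for $p\ne q$, while $\E\,\sigma_p\sigma_q\sigma_r$ is $1$ if $p,q,r$ are distinct and $0$ otherwise. Expanding gives
\[
\E\,d=0,\qquad\E\,H(d,d)=\Lambda,\qquad\E\,T(d,d,d)=6c.
\]
Also $\|d\|^2=3+2\sigma_3\inner{u_1,u_2}+2\sigma_2\inner{u_1,u_3}+2\sigma_1\inner{u_2,u_3}$, so
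$\E\|d\|^4=9+4\sum_{p<q}\inner{u_p,u_q}^2\le21$. Therefore
\[
\E\,M\Big(-\frac cLd\Big)\le\frac{c^2\Lambda}{2L^2}-\frac{c^4}{L^3}+\frac{21c^4}{24L^3}
=-\frac{c^2(c^2-4L\Lambda)}{8L^3}.\qedhere
\]
\end{proof}

The algorithm tries these steps for every triple of eigenvectors.

\begin{algorithm}[H]
\caption{Third order optimization with four steps per entry}\label{alg}
\begin{algorithmic}
\FOR{$r=0,1,2,\dots$}
\STATE $z^{(r)}=\mathrm{CubicReg}(x^{(r)})$.
\STATE Compute the model $M$ and an eigenbasis $v_1,\dots,v_n$ at $z^{(r)}$.
\STATE $x^{(r+1)}=z^{(r)}+s$, where $s$ minimizes $M$ over $\{0\}\cup\bigcup_{i,j,k}D(v_i,v_j,v_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Expressing $T$ in the eigenbasis, one index at a time, takes $O(n^4)$ arithmetic operations. There are at most $4n^3+1$ candidate steps. Each has at most three nonzero coordinates in this basis, so $M$ is evaluated on it in constant time. Thus every iteration runs in polynomial time.

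\begin{lemma}\label{lem:step}
Let $\delta_r=f(z^{(r)})-f(x^{(r+1)})$. Then $\delta_r\ge0$, and in the eigenbasis chosen at $z^{(r)}$,
\begin{equation}\label{eq:key}
T_{ijk}^2\le4L\max\{\lambda_i+\lambda_j+\lambda_k,\,0\}+\sqrt{8L^3\delta_r}\qquad\text{for all } i,j,k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor} and the choice of the step, $\delta_r\ge-M(s)$ for every candidate $s$. Taking $s=0$ gives $\delta_r\ge0$. With $c=T_{ijk}$ and $\Lambda=\lambda_i+\lambda_j+\lambda_k$, Lemma~\ref{lem:four} gives $c^2(c^2-4L\Lambda)\le8L^3\delta_r$. So one of the two factors $c^2$ and $c^2-4L\Lambda$ is at most $\sqrt{8L^3\delta_r}$, which is \eqref{eq:key}.
\end{proof}

Together with Theorem~\ref{thm:cubic}, this shows that
\begin{equation}\label{eq:monotone}
f(x^{(0)})\ge f(z^{(0)})\ge f(x^{(1)})\ge f(z^{(1)})\ge\cdots.
\end{equation}
Both halves of the main theorem now follow. The first comes from summing \eqref{eq:key}.

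\begin{theorem}\label{thm:finite}
Let $\Delta=f(x^{(0)})-\inf f$ and $Q\ge\sqrt2\,n^{3/2}$. For every $t\ge1$, Algorithm~\ref{alg} produces a point $z=z^{(r)}$ with $r<t$ such that
\[
\mu(z)\le\Big(\frac{12\Delta}{Rt}\Big)^{1/3}\qquad\text{and}\qquad
C_Q(z)\le Q\Big(\frac{8L^3\Delta}t\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
Some $r<t$ has $f(x^{(r)})-f(x^{(r+1)})\le\Delta/t$. By \eqref{eq:monotone}, each of the two steps in that iteration lowers $f$ by at most $\Delta/t$. Theorem~\ref{thm:cubic} then gives the bound on $\mu(z)$.

Put $\varepsilon=\sqrt{8L^3\Delta/t}$. Summing \eqref{eq:key} over at most $n^3$ triples gives
\begin{equation}\label{eq:all}
F_\tau(z)^2\le n^3(12L\tau+\varepsilon)\qquad\text{for every }\tau\ge0.
\end{equation}
Write $C=C_Q(z)$ and take $\tau=C^2/(12LQ^2)$. By definition $C=F_{\tau'}(z)$ for some $\tau'\le\tau$. Since $n^3\le Q^2/2$,
\[
C^2\le F_\tau(z)^2\le\frac{Q^2}2\Big(\frac{C^2}{Q^2}+\varepsilon\Big).
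\]
Hence $C^2\le Q^2\varepsilon$, as claimed.
\end{proof}

For comparison, Theorem 8 of \citet{AG} has the same bound on $\mu(z)$, together with
\[
C_Q(z)\le\max\Big\{Q(24L\|\nabla f(z)\|)^{1/3},\ Q\Big(\frac{24L^3\Delta}t\Big)^{1/4}\Big\}
\]
for $Q=Bn^{3/2}$, where $B$ is a sufficiently large universal constant. Theorem~\ref{thm:finite} implies this for every $B\ge\sqrt2$. The gradient term, which limits their rate to $t^{-2/9}$, is absent because the four steps have mean zero.

The second half comes from passing to the limit in \eqref{eq:key}.

\begin{theorem}\label{thm:limit}
The values $f(x^{(r)})$ converge. If $\{x:f(x)\le f(x^{(0)})\}$ is compact, then $(x^{(r)})$ and $(z^{(r)})$ have the same nonempty set of limit points. Every limit point $z$ satisfies the third order necessary conditions and \eqref{eq:min}. In particular, it is a third order local minimum.
\end{theorem}

\begin{proof}
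The sequence \eqref{eq:monotone} is bounded below, so it converges and its consecutive differences tend to zero. Thus $\delta_r\to0$, and Theorem~\ref{thm:cubic} gives $\|z^{(r)}-x^{(r)}\|\to0$ and $\mu(z^{(r)})\to0$. The two sequences therefore have the same limit points. They stay in the level set, so limit points exist when it is compact.

Let $z^{(r)}\to z$ along a subsequence. By continuity $\mu(z)=0$, that is, $\nabla f(z)=0$ and $\nabla^2f(z)\succeq0$. The unit sphere is compact, so along a further subsequence each vector $v_i^{(r)}$ of the chosen eigenbasis converges. The derivatives of $f$ are continuous, so the eigenvalues $\lambda_i^{(r)}=\nabla^2f(z^{(r)})(v_i^{(r)},v_i^{(r)})$ and the entries $T^{(r)}_{ijk}$ converge too. Orthonormality and the eigenvector equations pass to the limit, and the limiting vectors form an eigenbasis at $z$. In this basis the limit of \eqref{eq:key} is \eqref{eq:condition}. Lemma~\ref{lem:condition} completes the proof.
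\end{proof}

\begin{remark}
\citet{AG} leave open whether the dependence of $Q$ on $n$ can be improved. Although the main theorem does not require it, a few more candidates give $Q=\sqrt6\,n$. Order the eigenvalues so that $\lambda_1\ge\dots\ge\lambda_n$. For each $i\le j$ put $w=\sum_{k\ge i}T_{ijk}v_k$, and if $w\ne0$ add $D(v_i,v_j,w/\|w\|)$ to the candidates. This triple has $c=\|w\|$ and $\Lambda\le3\lambda_i$, so the proof of Lemma~\ref{lem:step} gives
\[
\sum_{k\ge i}T_{ijk}^2\le12L\max\{\lambda_i,0\}+\sqrt{8L^3\delta_r}.
\]
The smallest index of a triple occupies one of three positions, so
$F_\tau^2\le3\sum_{i:\lambda_i\le\tau}\sum_{j,k\ge i}T_{ijk}^2$.
Hence \eqref{eq:all} holds with $3n^2$ in place of $n^3$, and Theorem~\ref{thm:finite} holds for all $Q\ge\sqrt6\,n$. The iterations still take polynomial time, and Theorem~\ref{thm:limit} is unaffected.
\end{remark}

\section{Conclusion}

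Third order optimality can be enforced one tensor entry at a time. In an eigenbasis of the Hessian, either an entry is controlled by its three eigenvalues, or one of four explicit steps lowers the function. This alternative gives both the finite time and the limiting guarantees of \citet{AG}. Our algorithm forms the full third derivative, and it would be interesting to find an equally short analysis for a method that uses only a few tensor--vector products per iteration.

\appendix
\section{Omitted Proof}\label{app}

We include the standard argument for the second order step of \citet{NP}.

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Here $g$ and $H$ are the derivatives at $x$. Put $s=z-x$, $\rho=\|s\|$ and $A=H+\frac12R\rho I$. The equation $\nabla m(s)=0$ reads $g=-As$.

We first check that $A\succeq0$. For a unit vector $u$, the reflection $y=s-2\inner{s,u}u$ has norm $\rho$, so
\[
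0\le m(y)-m(s)=\tfrac12(y-s)^\top A(y-s)=2\inner{s,u}^2\,u^\top Au.
\]
If $s\ne0$, this gives $u^\top Au\ge0$ for a dense set of unit vectors, and hence for all of them. If $s=0$, then $A=H\succeq0$ because $0$ minimizes $m$.

The Lipschitz bound on the Hessian now yields
\begin{align*}
f(z)-f(x)&\le m(s)=-\tfrac12s^\top As-\tfrac1{12}R\rho^3\le-\tfrac1{12}R\rho^3,\\
\|\nabla f(z)\|&\le\|g+Hs\|+\tfrac12R\rho^2=R\rho^2,\\
\nabla^2f(z)&\succeq H-R\rho I\succeq-\tfrac32R\rho I.
\end{align*}
The first line is the claimed decrease, and the other two say that $\mu(z)\le\rho$.
\end{proof}

\end{document}
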